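# The Orthant-Collision Theorem: The Cost of Compressing Welfare Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Saravanan (2026) shows that linear feedback needs $m$ outputs to identify a welfare order given by a pointed, full-dimensional polyhedral cone in dimension $m$. We ask how far nonlinear feedback can improve on this requirement. Fix such a cone, take Gaussian noise, and let the margin $\gamma$ tend to zero. The best channel in a Hölder ball of order $s\ge1$ has sample complexity $\Theta(\gamma^{-2})$ with $m$ outputs and $\Theta(\gamma^{-2s})$ with any smaller number. No real-analytic channel with fewer than $m$ outputs identifies the order exactly. Uniformly bounded analytic channels with fewer than $m$ outputs need $\exp(\Omega(L^2/\log L))$ samples, where $L=\log(1/\gamma)$, even when tuned to the margin. This rate is attained for simplicial cones with at least $4m/5$ outputs, whereas the rate for one output is $\exp(\Theta(L^2))$. The main tool is a collision theorem: every polynomial map $\mathbb R^m\to\mathbb R^{m-1}$ of degree $k$ takes the same value at a point of the positive orthant and a point of another orthant, with all coordinates of modulus between $(2k)^{-24m^3k}$ and $1$. This gives a Minsky–Papert-type degree bound on real domains for several polynomials combined by an arbitrary decoder.

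## 1 Introduction

In the feedback-operator model of Saravanan [2026], two policies are compared through the difference $d$ of their consequence vectors. The first policy is preferred when $d$ lies in a welfare cone $C$, and the learner sees a noisy linear image of $d$. Theorem 3.4 and Corollary 3.7 of that paper show that the feedback must expose the whole span of the facet normals. The normals of a pointed cone span the space, so $m$-dimensional differences require $m$ outputs.

The welfare label is only one bit, so one may hope that nonlinear feedback needs far fewer outputs. Appendix H of the same paper allows nonlinear channels and gives two criteria for them: a fiber criterion for exact identifiability, and a Fisher-information criterion for local testing at a facet. As we shall see, a single infinitely differentiable output can satisfy both. Neither criterion, however, controls the number of samples needed at a given margin.

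We study that number for the best channel with $q<m$ outputs. The channel may be designed for the cone and the margin, and the decision rule is unrestricted. Only the smoothness of the channel is constrained.

There are four contributions, all for a fixed cone and small margin $\gamma$, with $L=\log(1/\gamma)$. First, we prove the *orthant-collision theorem*. It implies that fewer than $m$ polynomials need degree $\Omega(L/\log L)$ to determine the label, and its proof extends the rank requirement to all analytic channels. Second, we show that the factor $\log L$ is real: for simplicial cones, $\lceil4m/5\rceil$ polynomials of degree $O(L/\log L)$ suffice, although one polynomial needs degree $\Theta(L)$. Third, we find the optimal Gaussian sample complexity over Hölder balls for every $q$. Removing one output costs as much, up to constants, as removing all but one. Over analytic balls we find the order of the exponent in the two cases where the degree is determined. Fourth, we show that polyhedrality matters: the semidefinite order can be compressed at polynomial cost.

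Two lines of work are closest to ours. The first concerns exact recognition of the orthant. Rabin [1972] initiated lower bounds on the number of sign tests. Grigoriev [2008, Theorem 3.2 and Remark 3.3] proved that $m$ polynomial values are needed, even with adaptivity and arbitrary polynomial tests of those values. This already gives the polynomial case of our Theorem 3.3. His proof, following Grigoriev, Karpinski and Smolensky [1996], compares leading terms at nested infinitesimals, much as in the theory of fans [Andradas et al., 1996]. We borrow the use of leading terms and nested scales. Those results do not relate degree to margin, and our rates depend on that relation.

The second line concerns the sign of *one* polynomial. For the conjunction of two majorities on $N$ bits, Minsky and Papert [1969] showed that the degree is unbounded. O'Donnell and Servedio [2003] proved the lower bound $\Omega(\log N/\log\log N)$. Sherstov [2009] proved $\Omega(\log N)$, matching the construction of Beigel, Reingold and Spielman [1995]. Our one-output degree bound is the continuous counterpart of these results, and we claim no novelty for it. What is new is the treatment of up to $m-1$ polynomials whose full values are available to the decoder, where the logarithmic bound can fail. This question needs a continuous domain, since one generic linear form is injective on a finite set.

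Section 2 sets up the model. Section 3 treats identifiability, Section 4 sample complexity, and Section 5 the semidefinite order. Every proof sketch is completed in the appendices.

## 2 Framework: differences, margins, and nonlinear channels

Identify the span of the attainable differences with $\mathbb R^m$, $m\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

**Assumption 2.1 (Polyhedral regime).** The set $\Delta\subset(-R,R)^m$ of attainable differences is compact and contains a neighborhood of $0$. The cone
$$C=\{d: w_j^\top d\ge0,\ j=1,\dots,r\}$$
is pointed and full-dimensional, with irredundant facet normals $w_j$.

The condition on $\Delta$ holds in the model of Saravanan [2026, Lemmas A.3 and A.4]. Assumption 2.1 is in force everywhere except Section 5. The cone is *simplicial* if $r=m$, as for Pareto dominance. Put
$$\mu(d):=\min_j w_j^\top d,\qquad \mathcal D_\gamma^\pm:=\{d\in\Delta:\pm\mu(d)\ge\gamma\}.$$
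The union $\mathcal D_\gamma^+\cup\mathcal D_\gamma^-$ is the margin class of that paper.

A *channel with $q$ outputs* is a continuous map $F:\Delta\to\mathbb R^q$. The learner observes
$$Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}\mathcal N(F(d),I_q).$$
The channel *identifies the order exactly* if $F(\Delta\cap C)$ and $F(\Delta\setminus C)$ are disjoint.

**Definition 2.2 (Separation and sample complexity).** Let
$$\operatorname{sep}_\gamma(F):=\min\{|F(d_+)-F(d_-)|:d_\pm\in\mathcal D_\gamma^\pm\}.$$
Let $n(F,\gamma,\delta)$ be the least $n$ for which some test decides whether $d\in C$ with error at most $\delta$ at every point of the margin class. For a class $\mathcal F$ of channels, put $n^*(\mathcal F,\gamma,\delta):=\inf_{F\in\mathcal F}n(F,\gamma,\delta)$.

Thus $\operatorname{sep}_\gamma(F)>0$ exactly when some decoder recovers the label from $F(d)$ on the margin class. Amplifying $F$ suppresses the noise, so the classes must be normalized.

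**Definition 2.3 (Channel classes).** For $s\ge1$, let $k=\lceil s\rceil-1$. The *Hölder ball* $\mathcal H^s_q$ consists of maps $(-R,R)^m\to\mathbb R^q$ whose components have all partial derivatives of orders $0,\dots,k$ bounded by $1$, with those of order $k$ being $(s-k)$-Hölder with constant $1$. The *analytic ball* $\mathcal A_q$ consists of real maps whose $q$ components extend holomorphically to $\{z\in\mathbb C^m:\|z\|<R\}$ with modulus at most $1$.

Throughout, $L:=\log(1/\gamma)$. Asymptotic statements hold for all sufficiently small $\gamma$ and all $0<\delta\le1/8$. Implied constants may depend on $\Delta$, $R$, the $w_j$, $q$ and $s$, but not on $\gamma$, $\delta$ or the channel.

## 3 Identifiability from nonlinear channels

### 3.1 Collisions across the welfare boundary

For integers $k\ge1$, define
$$\Lambda_q(k):=\begin{cases}13m^2k,&q=1,\\ 24m^3k\log(2k),&q\ge2.\end{cases}$$

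**Theorem 3.1 (Orthant collision).** *Let $1\le q<m$, and let $P:\mathbb R^m\to\mathbb R^q$ be polynomial of degree at most $k$. There are $x,y\in\mathbb R^m$ with $P(x)=P(y)$ such that all coordinates of $x$ are positive, some coordinate of $y$ is negative, and*
$$e^{-\Lambda_q(k)}\le|x_i|,|y_i|\le1,\qquad i=1,\dots,m.$$

*Proof sketch.* In logarithmic coordinates, the Jacobian minors give a vector field tangent to the fibers of $P$. We find a region where one monomial dominates this field, so that its direction is nearly constant. Starting from a positive point, we follow the field in imaginary time. Bézout's theorem forces the trajectory to close up. A Lipschitz estimate shows that, at its first closure, it has wound an odd number of times around some coordinate hyperplane. By conjugation symmetry, the point halfway around the loop is real, and that coordinate has changed sign. See Appendix B. □

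**Corollary 3.2 (Collisions for polyhedral cones).** *There are $c_1,\rho_0>0$, depending only on $\Delta$ and the $w_j$, with the following property. For every $P$ as in Theorem 3.1 and every $0<\rho\le\rho_0$, there are $d_\pm\in\Delta$ with*
$$P(d_+)=P(d_-),\qquad |d_\pm|\le\rho,\qquad \pm\mu(d_\pm)\ge c_1\rho\,e^{-m\Lambda_q(k)}.$$

The margin here does not depend on the coefficients of $P$. This will let us treat channels tuned to $\gamma$. The trajectory argument also applies directly to a fixed analytic channel.

**Theorem 3.3 (Necessary rank for analytic feedback).** *Suppose $F$ has $q<m$ outputs and is real-analytic near $0$. Then every neighborhood of $0$ contains $d_+\in\operatorname{int}C$ and $d_-\notin C$ with $F(d_+)=F(d_-)$. In particular, $F$ does not identify the order exactly.*

Both statements are proved in Appendix B.

### 3.2 The degree needed at a given margin

Let $\deg_q(\gamma)$ be the least degree of a polynomial channel $P$ with $q$ outputs and $\operatorname{sep}_\gamma(P)>0$.

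**Theorem 3.4 (Degree of compressed feedback).** *Let $1\le q<m$.*

1. *For every cone satisfying Assumption 2.1, $L/\log L\lesssim\deg_q(\gamma)\lesssim L$.*
2. *If $q=1$, then $\deg_q(\gamma)\asymp L$.*
3. *If $C$ is simplicial and $q\ge4m/5$, then $\deg_q(\gamma)\asymp L/\log L$.*

*Proof sketch.* The lower bounds follow from Corollary 3.2. The upper bound $O(L)$ is the construction of Beigel et al. [1995]. For part 3 we compress five coordinates into four outputs:
$$Q(x)=\big(x_2x_3A(x_1),\ \ x_2A(-x_1),\ \ x_3^Kx_4,\ \ x_4^Kx_5\big).\tag{3.1}$$
Here $A$ is a positive polynomial of degree $2K$. The ratio $A(t)/A(-t)$ carries a weak signal of the sign of $t$ down to $|t|=K^{-K/2}$. The decoder amplifies this signal through the identity
$$\Big(\frac{Q_1}{Q_2}\Big)^{K^2}\frac{Q_4}{Q_3^K}=x_5\Big(\frac{A(x_1)}{A(-x_1)}\Big)^{K^2}.\tag{3.2}$$
The amplification adds nothing to the degree of the channel. See Appendices C and D. □

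**Takeaway.** Analytic nonlinearity saves no outputs for exact identification. At a positive margin it does save outputs, but a polynomial channel must then have nearly logarithmic degree.

## 4 Statistical complexity and optimal channels

We first record the standard link between separation and sample size.

**Proposition 4.1 (Separation controls sample size).** *Let $S=\operatorname{sep}_\gamma(F)$. Then*
$$\frac{2\log(1/(4\delta))}{S^2}\le n(F,\gamma,\delta)\le\Big\lceil\frac{4\big(\sqrt q+\sqrt{2\log(1/\delta)}\big)^2}{S^2}\Big\rceil,$$
*where both bounds are infinite if $S=0$.*

*Proof.* A pair attaining $S$ gives sample laws with Kullback–Leibler divergence $nS^2/2$. By the Bretagnolle–Huber inequality [Tsybakov, 2009, Chapter 2], the two errors of any test sum to at least $\frac12e^{-nS^2/2}$. This gives the lower bound.

For the upper bound, choose whichever of the sets $F(\mathcal D_\gamma^\pm)$ is nearer to the sample mean $\bar Y_n$. This rule is correct when $|\bar Y_n-F(d)|<S/2$. A standard Gaussian vector $\xi\in\mathbb R^q$ satisfies $\mathbb P(|\xi|\ge\sqrt q+t)\le e^{-t^2/2}$, which completes the proof. □

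**Theorem 4.2 (Optimal Hölder channels).** *For every $s\ge1$,*
$$n^*(\mathcal H_q^s,\gamma,\delta)\asymp\begin{cases}\gamma^{-2}\log(1/\delta),&q\ge m,\\ \gamma^{-2s}\log(1/\delta),&1\le q<m.\end{cases}$$

*Proof sketch.* For $q<m$, apply Corollary 3.2 to the Taylor polynomial of $F$, with $\rho\asymp\gamma$. Only the Taylor remainder, of size $O(\gamma^s)$, separates the two resulting points. A multiple of the scalar channel $\sum_j\max(0,-w_j^\top d)^s$ attains this order. See Appendices C and D. □

**Theorem 4.3 (Optimal analytic channels).** *Let $1\le q<m$, and write $n^*(\mathcal A_q,\gamma,\delta)=e^{E}\log(1/\delta)$.*

1. *For every cone satisfying Assumption 2.1, $L^2/\log L\lesssim E\lesssim L^2$.*
2. *If $q=1$, then $E\asymp L^2$.*
3. *If $C$ is simplicial and $q\ge4m/5$, then $E\asymp L^2/\log L$.*

*Proof sketch.* Take $\rho=\sqrt\gamma$, and let the Taylor degree $k$ grow as fast as Corollary 3.2 permits. The remainder is $e^{-\Omega(kL)}$. The upper bounds come from normalizing the polynomials of Theorem 3.4. See Appendices C and D. □

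**Corollary 4.4 (Local observability gives no polynomial rate).** *There is a scalar $C^\infty$ channel $F$ that identifies the order exactly and whose gradient is a positive multiple of $w_j$ throughout the relative interior of the $j$th facet, for every $j$. For this channel, as for every $C^\infty$ map $\mathbb R^m\to\mathbb R^q$ with $q<m$,*
$$\gamma^a\,n(F,\gamma,1/8)\to\infty\quad\text{as }\gamma\to0,\qquad\text{for every }a>0.$$

*Proof.* Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. Put
$$F(d)=\sum_j\Big[(w_j^\top d)\prod_{i\ne j}\chi(w_i^\top d)-\chi(-w_j^\top d)\Big].$$
Then $F\ge0$ on $C$ and $F<0$ off $C$. In the relative interior of the $j$th facet, $\nabla F=w_j\prod_{i\ne j}\chi(w_i^\top d)$. Any $C^\infty$ map has, for each $s$, a positive multiple in $\mathcal H_q^s$. Theorem 4.2 and Proposition 4.1, with $2s>a$, give the limit. □

This channel satisfies both the fiber criterion and the Fisher criterion of Saravanan [2026, Proposition H.1 and Theorem H.5]. Those criteria therefore cannot be upgraded to a uniform polynomial sample bound.

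**Remark 4.5 (Other noise laws).** The lower bounds use Gaussianity only through a bound $\mathrm{KL}\lesssim|F(d_+)-F(d_-)|^2$. They remain valid when $F(d)$ is the natural parameter of a fixed exponential family and ranges in a fixed compact convex subset of the interior of its parameter space.

## 5 Separation from a non-polyhedral welfare order

Let the differences be symmetric $p\times p$ matrices, $p\ge2$, so that $m=p(p+1)/2$. Let $C$ be the positive semidefinite cone and $\mu(d)=\lambda_{\min}(d)$. Keep the assumption on $\Delta$, and use orthonormal coordinates that include the diagonal entries.

An exactly identifying linear channel still needs $m$ outputs. Indeed, a small kernel vector $h$ has the same image as $0$, so $\pm h\in C$ and $h=0$.

**Proposition 5.1 (Semidefinite order).** *One polynomial channel with $p$ outputs identifies this order exactly and has sample complexity $O(\gamma^{-2p}\log(1/\delta))$. For $q<p$, the conclusion of Theorem 3.3 holds, as do the lower bounds*
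$$n^*(\mathcal H^s_q,\gamma,\delta)\gtrsim\gamma^{-2s}\log(1/\delta),\qquad n^*(\mathcal A_q,\gamma,\delta)\ge e^{\Omega(L^2/\log L)}\log(1/\delta).$$

*Proof.* Let $F(d)$ list the $p$ non-leading coefficients of $\lambda\mapsto\det(d+\lambda I)$. They determine the spectrum and hence the label. For $d_\pm\in\mathcal D_\gamma^\pm$, take $\lambda=-\lambda_{\min}(d_-)>0$. Then
$$\det(d_++\lambda I)\ge\gamma^p,\qquad\det(d_-+\lambda I)=0.$$
Since $\lambda$ is bounded on $\Delta$, we get $\operatorname{sep}_\gamma(F)\gtrsim\gamma^p$, and Proposition 4.1 applies.

For $q<p$, restrict the channel to diagonal matrices. There the cone is $\mathbb R^p_+$, so Theorems 3.3, 4.2 and 4.3 apply. □

## 6 Discussion and scope

For polyhedral welfare cones, the rank requirement of the linear theory extends to Hölder channels of any order $s>1$ in a statistical form: the parametric rate is available only with $m$ outputs. Lipschitz channels can be compressed to one output at that rate.

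Our results concern a single channel used for all samples, and we have not optimized the dependence on dimension. The Hölder rates are sharp for every $q$. When $2\le q<m$ and either $q<4m/5$ or the cone is not simplicial, a factor $\log L$ remains between the bounds in Theorems 3.4 and 4.3. We do not know the least number of outputs at which that factor can be gained.

## A Monomial and polyhedral preliminaries

### A.1 Regions dominated by one monomial

For $X\in\mathbb R^m$, define the polyannulus
$$\mathbb A(X):=\{z\in\mathbb C^m: e^{X_i-1}\le|z_i|\le e^{X_i+1}\text{ for all }i\}.$$
Let $W(z)=\sum_\beta c_\beta z^\beta$ be a polynomial or power series with real vector coefficients. Call $W$ *$\varepsilon$-monomial at $X$* if, for some $\alpha$ with $c_\alpha\ne0$,
$$\|z^{-\alpha}W(z)-c_\alpha\|\le\varepsilon\|c_\alpha\|\qquad\text{on }\mathbb A(X).$$
This is a quantitative form of the lopsidedness condition used for amoebas [Purbhoo, 2008].

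**Lemma A.1 (Finding a dominant monomial).** *Let $W\ne0$ be polynomial of degree at most $K$, where $K\ge1$. Let $0<\varepsilon<1$ and $h=3m+\log(2/\varepsilon)$. Every axis-parallel cube of side $3mKh$ contains a point at which $W$ is $\varepsilon$-monomial.*

*Proof.* Put $\tau(X)=\max_{c_\beta\ne0}(\log\|c_\beta\|+\beta^\top X)$. Along any line parallel to a coordinate vector $e_i$, the function $\tau$ is convex and piecewise linear with slopes in $\{0,\dots,K\}$. It therefore has at most $K$ breakpoints on that line.

Call $X$ bad if $\tau$ fails to be affine on $X+[-h,h]e_i$ for some $i$. By Fubini's theorem, the bad points occupy at most a fraction $2mhK/(3mKh)=2/3$ of the cube. Ties in the maximum occur on a null set. Choose $X$ that is not bad and has a unique maximizer $\alpha$.

Then $\tau(X\pm he_i)=\tau(X)\pm h\alpha_i$ for all $i$. Comparing with the term indexed by $\beta$ gives
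$$\log\|c_\beta\|+\beta^\top X\le\tau(X)-h\|\beta-\alpha\|.$$
Hence $\|c_\beta z^{\beta-\alpha}\|\le\|c_\alpha\|e^{-(h-m)\|\beta-\alpha\|}$ on $\mathbb A(X)$. At most $(2j+1)^m\le3^{jm}$ exponents satisfy $\|\beta-\alpha\|=j$, and $3^me^{m-h}\le\varepsilon/2$. The total relative error is at most $\sum_{j\ge1}(\varepsilon/2)^j\le\varepsilon$. □

### A.2 A polyhedral cone along a flag of faces

**Lemma A.2 (Flag coordinates).** *There are unit vectors $a_1,\dots,a_m$ and constants $\kappa\in(0,1)$, $c_0>0$ with the following property. Suppose $t\in\mathbb R^m$ satisfies $0<|t_{i+1}|\le\kappa|t_i|$ for $i<m$, and let $d=\sum_it_ia_i$. Then $\mu(d)\ge c_0|t_m|$ if all $t_i$ are positive, and $\mu(d)\le-c_0|t_m|$ otherwise.*

*Proof.* Choose faces $\{0\}=C_0\subset C_1\subset\dots\subset C_m=C$ with $\dim C_i=i$, and unit vectors $a_i\in\operatorname{relint}C_i$. If all $t_i>0$, then $\mu(d)\ge t_m\mu(a_m)$, and $\mu(a_m)>0$.

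Each proper face is the intersection of the facets containing it. Thus, for each $i$, some normal $w_{j(i)}$ vanishes on $C_{i-1}$ and has $\nu_i:=w_{j(i)}^\top a_i>0$. Choose $\kappa$ so that $m\kappa|w_{j(i)}|\le\nu_i/2$ for all $i$. If $t_i<0$, then
$$w_{j(i)}^\top d\le-\nu_i|t_i|+m\kappa|w_{j(i)}||t_i|\le-\tfrac12\nu_i|t_m|.$$
Take $c_0=\min\{\mu(a_m),\nu_1/2,\dots,\nu_m/2\}$. □

## B Proof of the collision theorem

### B.1 A vector field tangent to the fibers

Let $F$ have $q<m$ components, with real Taylor coefficients, holomorphic on a polydisc of radius greater than $1$ about $0$. Choose a maximal set of components whose gradients are linearly independent at some point. Complete it with coordinate functions to a family $G=(G_1,\dots,G_{m-1})$ with the same property. Define
$$W_i(z):=(-1)^i\det\big(z_j\,\partial_jG_l(z)\big)_{l\le m-1,\ j\ne i},\qquad i=1,\dots,m.$$
Independence is an open condition, so it holds at some point with nonzero coordinates. Thus $W\not\equiv0$. Laplace expansion gives
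$$\sum_iW_i\,z_i\,\partial_if=\pm z_1\cdots z_m\det(\nabla f,\nabla G_1,\dots,\nabla G_{m-1})=0\tag{B.1}$$
whenever $f$ is a component of $G$ or, by maximality, of $F$.

Let $D\ge1$ be an integer such that, for all $i$, $c$ and $c'$, the system
$$G(z)=c,\qquad z_i=c'\tag{B.2}$$
has at most $D$ isolated solutions in the closed unit polydisc. Two standard results supply such a number.

- Bézout's inequality bounds the number of isolated complex solutions of a square polynomial system by the product of the degrees [Fulton, 1998, §12.3]. If $F$ is polynomial of degree at most $k$, we may take $D=k^{m-1}$.
- Gabrielov's finiteness theorem says that the fibers of a real-analytic map, restricted to a compact semianalytic subset of its domain, have a uniformly bounded number of connected components [Bierstone and Milman, 1988, §3]. Applied to $(G,z_i)$ on the closed unit polydisc in $\mathbb R^{2m}$, it gives a finite $D$ for every $F$ as above.

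### B.2 The half-period lemma

Exponentials of vectors are taken coordinatewise, and $\mathrm i=\sqrt{-1}$.

**Lemma B.1 (Half-period sign change).** *Let $X\in(-\infty,-1]^m$, and suppose $W$ is $\varepsilon$-monomial at $X$ with $\varepsilon=1/(64D)$. Then some real $y\in\mathbb A(X)$ has a negative coordinate and satisfies $F(y)=F(e^X)$.*

*Proof.* Let $v$ be the dominant coefficient. Relabel the coordinates so that $|v_1|=\|v\|$, and put $u=v/v_1\in\mathbb R^m$. Then $W_1$ does not vanish on $\mathbb A(X)$. On the tube $\|\operatorname{Re}Z-X\|<1$, define
$$U(Z):=W(e^Z)/W_1(e^Z).$$
This map is holomorphic and $2\pi\mathrm i\mathbb Z^m$-periodic. It satisfies $U_1=1$, $U(\bar Z)=\overline{U(Z)}$, and
$$\|U-u\|\le\frac{2\varepsilon}{1-\varepsilon}\le\eta:=\frac1{16D}.$$
By Cauchy's estimate on complex lines, $U$ is $2\eta$-Lipschitz for $\|\cdot\|$ on the convex tube $\Omega=\{\|\operatorname{Re}Z-X\|<1/2\}$.

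For real $t$, solve
$$Z'(t)=\mathrm i\,U(Z(t)),\qquad Z(0)=X.$$
Since $u$ is real, $\|\operatorname{Re}Z'\|\le\eta$. Since $U$ is bounded and $2\pi D\eta=\pi/8<1/2$, the solution exists and stays in $\Omega$ for $|t|\le2\pi D$. We have $Z_1(t)=X_1+\mathrm it$. By (B.1), both $F(e^{Z(t)})$ and $G(e^{Z(t)})$ are constant.

**Step 1: the trajectory closes.** The $D+1$ points $e^{Z(2\pi j)}$, $j=0,\dots,D$, lie in the unit polydisc and solve one system (B.2) with $i=1$. The Jacobian determinant of that system is $\pm W_1/(z_2\cdots z_m)$, which is nonzero at these points. They are therefore isolated solutions, so two of them coincide.

By periodicity of $U$ and uniqueness of solutions, we may shift this coincidence back to time zero. Hence there is a least $p\in\{1,\dots,D\}$ such that
$$Z(2\pi p)=X+2\pi\mathrm i\,b\qquad\text{for some }b\in\mathbb Z^m.\tag{B.3}$$
The first coordinate gives $b_1=p$.

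**Step 2: some winding number is odd.** We use the principle that a small Lipschitz constant excludes short oscillations, as in Yorke [1969]. Suppose $b=2b'$ with $b'\in\mathbb Z^m$. Then $p$ is even. For $0\le t\le\pi p$, put
$$g(t):=Z(t+\pi p)-2\pi\mathrm i\,b'-Z(t).$$
By (B.3), $g(\pi p)=-g(0)$. By periodicity, $g'=\mathrm i\,[U(Z+g)-U(Z)]$, and both arguments lie in $\Omega$. Thus $\|g'\|\le2\eta\|g\|$. Grönwall's inequality gives
$$2\|g(0)\|=\|g(\pi p)-g(0)\|\le(e^{2\pi p\eta}-1)\|g(0)\|\le(e^{\pi/8}-1)\|g(0)\|.$$
It follows that $g(0)=0$. Then (B.3) holds with $p/2$ and $b'$, contradicting the minimality of $p$.

**Step 3: the halfway point is real.** The curve $t\mapsto\overline{Z(-t)}$ solves the same initial value problem as $Z$, so $Z(-t)=\overline{Z(t)}$. Shifting (B.3) back by time $\pi p$ gives $Z(\pi p)=Z(-\pi p)+2\pi\mathrm i\,b$. Therefore $\operatorname{Im}Z(\pi p)=\pi b$.

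The point $y=e^{Z(\pi p)}$ is real, and its $i$th coordinate has sign $(-1)^{b_i}$. By Step 2, one of these signs is negative. Finally, $y\in\mathbb A(X)$ and $F(y)=F(e^X)$. □

### B.3 Full proof of Theorem 3.1

**The case $q\ge2$.** Construct $W$ from $P$. Its degree is at most $K=(m-1)k$, and we take $D=k^{m-1}$. Apply Lemma A.1 with $\varepsilon=1/(64D)$ to the cube $[-1-3mKh,-1]^m$. Here
$$h=3m+\log128+(m-1)\log k\le8m\log(2k).$$
Lemma B.1 gives the required points $x=e^X$ and $y$. Their coordinates have modulus in $[e^{-3mKh-2},1]$, and $3mKh+2\le24m^3k\log(2k)$.

**The case $q=1$.** We may assume that $P$ is nonconstant and $P(0)=0$. Apply Lemma A.1 to $P$ itself, with $\varepsilon=1/4$ and the cube $[-1-3mkh,-1]^m$. The dominant exponent $\alpha$ is nonzero, so $\alpha_i\ge1$ for some $i$. Since $m\ge2$, there is a sign vector $\sigma\ne(1,\dots,1)$ with $\sigma^\alpha=1$.

Put $x=e^X$ and $y(t)=\sigma e^{X+te_i}$, with the product taken coordinatewise. For $|t|\le1$,
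$$\tfrac35e^{t\alpha_i}\le P(y(t))/P(x)\le\tfrac53e^{t\alpha_i}.$$
The ratio is below $1$ at $t=-1$ and above $1$ at $t=1$, so it equals $1$ in between. The bound on the coordinates follows from $3mk(3m+\log8)+2\le13m^2k$. □

### B.4 Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* Choose $\rho_0$ so that $\Delta$ contains the closed ball of that radius about $0$. Put $\theta=e^{-\Lambda_q(k)}$, and use Lemma A.2 to define the linear map
$$Tx:=\frac\rho m\sum_{i=1}^m(\kappa\theta)^{i-1}x_i\,a_i.$$
Apply Theorem 3.1 to $P\circ T$, and set $d_+=Tx$, $d_-=Ty$. Both points have norm at most $\rho$. For each of them, the coefficients $t_i$ of the $a_i$ satisfy $|t_{i+1}|\le\kappa|t_i|$ and $|t_m|\ge\rho\kappa^{m-1}\theta^m/m$. Lemma A.2 gives the claim with $c_1=c_0\kappa^{m-1}/m$. □

*Proof of Theorem 3.3.* For all small $\rho>0$, the map $z\mapsto F(\rho\sum_iz_ia_i)$ satisfies the hypotheses of Section B.1. Let $W=\sum_\beta c_\beta z^\beta$ and $D$ be as there. Then $\sum_\beta\|c_\beta\|<\infty$.

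Choose rationally independent numbers $1\le\omega_1<\dots<\omega_m$. Let $\alpha$ be the unique minimizer of $\omega^\top\beta$ subject to $c_\beta\ne0$. For any other such $\beta$, and for $z\in\mathbb A(-T\omega)$,
$$|z^{\beta-\alpha}|\le\exp\big(-T\omega^\top(\beta-\alpha)+\|\beta\|_1+\|\alpha\|_1\big).$$
The right side tends to zero as $T\to\infty$. For $T\ge1$ it is at most $\exp(\omega^\top\alpha+\|\alpha\|_1)$. By dominated convergence, $W$ is $1/(64D)$-monomial at $-T\omega$ for all large $T$.

For large $T$, every $z\in\mathbb A(-T\omega)$ also satisfies $|z_{i+1}|\le\kappa|z_i|$. Lemmas B.1 and A.2 now give $d_\pm$ with $F(d_+)=F(d_-)$ and $\pm\mu(d_\pm)>0$. These points tend to $0$ as $T\to\infty$. □

## C Degree and statistical lower bounds

**Lower bounds in Theorem 3.4.** Suppose $P$ has degree $k$ and $\operatorname{sep}_\gamma(P)>0$. Corollary 3.2 with $\rho=\rho_0$ forces $c_1\rho_0e^{-m\Lambda_q(k)}<\gamma$. Thus $\Lambda_q(k)\gtrsim L$. This gives $k\gtrsim L/\log L$ in general, and $k\gtrsim L$ when $q=1$. □

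**Lower bounds in Theorem 4.2.** Let $F\in\mathcal H_q^s$. The points $\pm\gamma a_m/\mu(a_m)$ lie in $\mathcal D_\gamma^\pm$, and $F$ is Lipschitz with a uniform constant. Hence $\operatorname{sep}_\gamma(F)\lesssim\gamma$ for every $q$.

Now let $q<m$, and let $P$ be the Taylor polynomial of $F$ at $0$ of order $\lceil s\rceil-1$. Taylor's theorem gives $|F(d)-P(d)|\lesssim|d|^s$, uniformly over the class. Apply Corollary 3.2 with $k=\lceil s\rceil$ and $\rho=\gamma e^{m\Lambda_q(k)}/c_1$, which is at most $\rho_0$ for small $\gamma$. We obtain $d_\pm\in\mathcal D_\gamma^\pm$ with $P(d_+)=P(d_-)$ and $|d_\pm|\lesssim\gamma$. Therefore $\operatorname{sep}_\gamma(F)\lesssim\gamma^s$.

Proposition 4.1 completes both cases, since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$. □

**Lower bounds in Theorem 4.3.** Let $k$ be the largest integer with $m\Lambda_q(k)\le L/4$. Then $k\asymp L/\log L$ for $q\ge2$, and $k\asymp L$ for $q=1$.

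Let $F\in\mathcal A_q$, and let $P$ be its Taylor polynomial of order $k$. Cauchy's estimate for $\zeta\mapsto F(\zeta d)$ gives
$$\|F(d)-P(d)\|\le2(|d|/R)^{k+1}\qquad\text{for }|d|\le R/2.$$
Apply Corollary 3.2 with $\rho=\sqrt\gamma$. The resulting points have margin at least $c_1\gamma^{3/4}\ge\gamma$. Hence, for small $\gamma$,
$$\operatorname{sep}_\gamma(F)\le4\sqrt q\,(\sqrt\gamma/R)^{k+1}\le e^{-kL/4}.$$
Proposition 4.1 gives $E\gtrsim kL$. □

## D Degree and statistical upper bounds

Fix $M\ge1$ such that $\ell_j(d):=w_j^\top d/M$ lies in $[-1,1]$ for all $j$ and all $d\in\Delta$. Put $\gamma'=\gamma/M$. Unused outputs are set to zero.

### D.1 Hölder channels

If $d_\pm\in\mathcal D_\gamma^\pm$, then $|d_+-d_-|\ge2\gamma/\max_j|w_j|$. For $q\ge m$, a fixed multiple of the identity therefore lies in $\mathcal H_q^s$ and has separation $\gtrsim\gamma$.

For any $q\ge1$, the channel $c\sum_j\max(0,-w_j^\top d)^s$ lies in $\mathcal H_q^s$ for a small constant $c>0$. It vanishes on $C$ and is at least $c\gamma^s$ on $\mathcal D_\gamma^-$. Proposition 4.1 completes the proof of Theorem 4.2. □

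### D.2 One polynomial output

The following construction is that of Beigel et al. [1995], based on Newman [1964]. We include it to track the separation.

**Lemma D.1.** *There is a scalar polynomial $P$ of degree $O(L)$ with $\operatorname{sep}_\gamma(P)\ge e^{-O(L^2)}$ and modulus at most $e^{O(L)}$ on the complex polydisc of radius $R$.*

*Proof.* Let $N=\lceil\log_2(1/\gamma')\rceil$ and $B(t)=\prod_{i=0}^N(t+2^{-i})^{2r}$. For $t\ge0$ we have $0\le B(-t)\le B(t)$. If $t\in[\gamma',1]$, then $2^{-i}\le t\le2^{1-i}$ for some $i\in\{0,\dots,N\}$, so $B(-t)\le9^{-r}B(t)$. Set
$$P=\prod_jB(\ell_j)-\sum_jB(-\ell_j)\prod_{i\ne j}B(\ell_i).$$
If some $\ell_j<0$, then $P\le0$. On $\mathcal D_\gamma^+$,
$$P\ge(1-r9^{-r})\prod_jB(\ell_j)\ge\tfrac12(\gamma')^{2r^2(N+1)}.$$
Each of the $r+1$ terms of $P$ is a product of $O(L)$ affine factors, all uniformly bounded on the polydisc. This gives the bounds on degree and modulus. □

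### D.3 Five coordinates in four outputs

For an integer $K\ge2$, put
$$\theta=K^{-K/2},\qquad \lambda_i=K^{-i/2},\qquad A(t)=\prod_{i=1}^K(t^2+\lambda_it+\lambda_i^2).$$
Let $Q$ be the map (3.1), which has degree $2K+2$.

**Lemma D.2.** *If $x\in[\theta,1]^5$, and $x'\in[-1,1]^5$ has a nonpositive coordinate, then*
$$\|Q(x)-Q(x')\|>\frac{\theta^{4K}}{10K^2}.$$

*Proof.* Each factor of $A$ is at least $\frac34\theta^2\ge\theta^3$ on $\mathbb R$. Thus $A>0$, and every $Q_i(x)$ is at least $\theta^{3K+2}\ge\theta^{4K}$.

For $t\ge0$, each factor of $A(t)/A(-t)$ is at least $1$. For $t\in[\theta,1]$, some $u=t/\lambda_i$ lies in $[1,\sqrt K]$. The corresponding factor is
$$\frac{u^2+u+1}{u^2-u+1}\ge1+\frac2u\ge e^{1/\sqrt K}.$$

For $y\in(0,\infty)^4$, define $\Psi(y)=K^2\log(y_1/y_2)-K\log y_3+\log y_4$. Identity (3.2) and the inequality $\log K\le\sqrt K$ give
$$\Psi(Q(x))=\log x_5+K^2\log\frac{A(x_1)}{A(-x_1)}\ge-\tfrac12K\log K+K^{3/2}\ge1.$$

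Suppose the conclusion fails. Then each $Q_i(x')$ is within relative error $1/(10K^2)$ of $Q_i(x)$, and in particular is positive. Reading the outputs in the order $Q_2,Q_1,Q_3,Q_4$ shows that $x_2',x_3',x_4',x_5'>0$. Hence $x_1'\le0$. Since $x'_5\le1$, identity (3.2) gives $\Psi(Q(x'))\le0$.

On the other hand, each $\log Q_i$ changes by at most $1/(5K^2)$ between $x$ and $x'$. So $\Psi\circ Q$ changes by at most $(2K^2+K+1)/(5K^2)<1$. This is a contradiction. □

### D.4 Upper bounds in Theorems 3.4 and 4.3

Lemma D.1 gives the upper bounds in parts 1 and 2 of Theorem 3.4. Dividing its polynomial by $e^{O(L)}$ gives a member of $\mathcal A_q$ with separation at least $e^{-O(L^2)}$. Proposition 4.1 then gives the upper bounds in parts 1 and 2 of Theorem 4.3.

For part 3 of both theorems, let $C$ be simplicial and $4m/5\le q<m$. Choose the least $K\ge2$ with $K^{-K/2}\le\gamma'$. Then $K\asymp L/\log L$ and $K\log K\asymp L$. Apply $Q$ to $m-q$ disjoint blocks of five coordinates among $\ell_1,\dots,\ell_m$, and output the remaining coordinates unchanged. This defines a channel $P$ of degree $2K+2$ with
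$$4(m-q)+m-5(m-q)=q$$
outputs.

A point of $\mathcal D_\gamma^+$ has all coordinates $\ell_j$ in $[\theta,1]$. A point of $\mathcal D_\gamma^-$ has a negative coordinate. If that coordinate belongs to a block, Lemma D.2 applies. Otherwise the corresponding outputs differ by at least $\theta$. In either case,
$$\operatorname{sep}_\gamma(P)\ge\frac{\theta^{4K}}{10K^2}=e^{-O(K^2\log K)}=e^{-O(L^2/\log L)}.$$
This proves the upper bound in Theorem 3.4(3). The components of $P$ have modulus at most $e^{O(K)}$ on the polydisc of radius $R$. Dividing by this bound and applying Proposition 4.1 proves the upper bound in Theorem 4.3(3). □
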